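\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Dom}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{On the Value Function and the Efficient Frontier of an Unbounded Mixed Integer Linear Optimization Problem, and the Size of Their Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
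\maketitle

\begin{abstract}
Fallah, Ralphs, and Boland proved that the efficient frontier (EF) of a bounded, rational, multiobjective mixed integer linear optimization problem (MILP) and its restricted value function (RVF) determine each other, and that directional derivatives of the RVF single out the EF. We first show that their derivative criterion holds for unbounded problems with arbitrary real data, provided that the infima defining the RVF are attained. For rational data, the whole equivalence holds if and only if the EF is nonempty, and the derivatives on the EF obey a sharp uniform lower bound. We then determine how large a description must be. Lists of integer parts can be infinite, so we admit integer parts that are rounded affine functions of the parameter. With $r$ integer variables, largest basis determinant $\Delta$, and all dimensions fixed, $O(\log^{r-1}\Delta)$ such functions describe both objects, and they can be constructed without solving any MILP. We prove that this order is optimal for each object. For a pure integer problem in $r$ variables with $\ell+1$ objectives, the EF may need only one function while the RVF needs $\Theta(\ell^r\log^{r-1}\Delta)$.
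\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the extent and the cost of the equivalence between the efficient frontier (EF) of a multiobjective mixed integer linear optimization problem (MILP) and its restricted value function (RVF). \citet{FRB} established the equivalence for rational data and a bounded feasible region. They showed that every value of the RVF is attained by an efficient solution, and that the EF is the part of the graph of the RVF on which all derivatives in nonzero nonpositive directions are positive. As a consequence, a list of integer parts of solutions describes one object exactly when it describes the other.

Their argument writes the RVF as a minimum of finitely many polyhedral functions, one for each integer part. That representation can fail without boundedness, and for irrational data it can fail even locally. Our main result, Theorem~\ref{thm:main}, shows that the relationship persists. The derivative criterion requires only that the infima be attained, a property that is part of the original conclusion. For rational data, boundedness can be replaced by nonemptiness of the EF, which is also necessary.

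For rational data, we also obtain a finite common description of the two objects. In fixed dimension, its size is polylogarithmic in the coefficients and independent of the right-hand side, whereas a list can have exponential length even for a bounded problem with one integer variable. Theorem~\ref{thm:lower} supplies matching lower bounds and shows that, for such compact descriptions, the two directions of the equivalence have different costs. We now introduce the terms needed to state these results.

\paragraph{Multiobjective Optimization.} We study the problem
\begin{equation}\tag{MO-MILP}\label{eq:mo}
\operatorname*{vinf}_{x\in X}\ Cx,\qquad X=\{x\in\Z_+^r\times\R_+^{n-r}: Ax=b\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$, $b\in\R^m$, the rows of $C$ are $c^0,\dots,c^\ell$, and $r,\ell\ge1$. We assume that $X\neq\emptyset$. The \emph{integer part} of $x$ is $x_I$, where $I=\{1,\dots,r\}$. A vector $\gamma$ \emph{dominates} $\gamma'$ if $\gamma\le\gamma'$ and $\gamma\ne\gamma'$, written $\gamma\lneqq\gamma'$. The EF is the set $\F$ of \emph{nondominated points} (NDPs) of $CX$, and $x\in X$ is \emph{efficient} if $Cx\in\F$.

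Let $K=\{d\in\R^n_+:Ad=0\}$. An \emph{improving ray} is a vector $d\in K$ with $Cd\lneqq0$. We call an instance \emph{regular} if $CX$ is closed and there is no improving ray. We call it \emph{rational} if $A$ and $C$ are rational, and in that case we scale their rows to be integral.

\paragraph{Restricted Value Function.} Write $C^{1:\ell}$ for $C$ without the row $c^0$. The RVF is
\begin{equation}\tag{RVF}\label{eq:rvf}
z(\zeta)=\inf\{c^0x:x\in\Sol(\zeta)\},\qquad \Sol(\zeta)=\{x\in X:C^{1:\ell}x\le\zeta\},
\end{equation}
and $\Dom=\{\zeta\in\R^\ell:\Sol(\zeta)\ne\emptyset\}$. Where $z(\zeta)$ is finite, we put $\nabla_dz(\zeta)=\lim_{t\searrow0}(z(\zeta+td)-z(\zeta))/t$, allowing the value $+\infty$. For $y\in\Z^r$, the \emph{bounding function}
\[
\bar z(\zeta;y)=\inf\{c^0x:x\in\Sol(\zeta),\ x_I=y\}
\]
is the value of a linear optimization problem (LP), and $\bar z(\cdot\,;y)\ge z$.

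\paragraph{Descriptions.} A \emph{rounding map} is a function $\phi(\zeta)=U\lfloor T\zeta+t\rfloor$, where $U\in\Z^{r\times r}$ is unimodular, $T\in\R^{r\times\ell}$, $t\in\R^r$, and the floor is taken componentwise. For a family $\Phi$ of such maps, let $\Phi(\zeta)=\{\phi(\zeta):\phi\in\Phi\}$.

We say that $\Phi$ \emph{describes the RVF} if, for each $\zeta\in\Dom$, some optimal solution of~\eqref{eq:rvf} has its integer part in $\Phi(\zeta)$. Then $z(\zeta)=\min_{\phi\in\Phi}\bar z(\zeta;\phi(\zeta))$, so $z$ is evaluated with one LP per map. We say that $\Phi$ \emph{describes the EF} if each $\gamma\in\F$ equals $Cx$ for some $x\in X$ with $x_I\in\Phi(\gamma^{1:\ell})$. A \emph{list} is a family of constant maps. For lists, these are the notions of \citet{FRB}.

\begin{example}
Let $X=\Z_+$, with objectives $x$ and $-x$. Then $\F=\{(k,-k):k\in\Z_+\}$ and $z(\zeta)=\max\{0,-\lfloor\zeta\rfloor\}$. A list describing either object is infinite, and it still has at least $b+1$ entries if we impose an integer bound $x\le b$. In both cases, the two maps $0$ and $-\lfloor\zeta\rfloor$ describe both objects.
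\end{example}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:rvf} develops the structure of the RVF, first for real and then for rational data. Section~\ref{sec:rel} contains the main theorem. Section~\ref{sec:alg} gives the construction algorithm and the lower bounds, which are proved in the appendix. Section~\ref{sec:concl} closes with open questions.

\section{Related Work}\label{sec:related}

\subsection{Multiobjective Optimization}

Characterizations of efficiency through $\epsilon$-constraint problems are classical; see \citet{Ehr}. The derivative criterion and the equivalence of lists are due to \citet{FRB}, who also construct a list by solving one nonconvex mixed integer problem per entry. \citet{PO} give an objective space algorithm for the EF of an MILP with any number of objectives. For bounded pure integer problems with fixed numbers of variables and objectives, \citet{DHK} encode the EF by a rational generating function of polynomial size. That encoding concerns a finite set of lattice points, while the frontiers considered here may be unbounded and may contain continua.

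\subsection{Value Function}

\citet{Mey} proved that rational MILPs attain finite infima, and Lemma~\ref{lem:meyer} uses his decomposition. Closed forms for value functions were found by \citet{BJ} and \citet{Bla}. \citet{RH} represent the value function by a list, which is finite under a boundedness assumption. Proximity theorems such as that of \citet{CGST} also lead to finite families of rounding maps, but the resulting size bound is a power of the largest subdeterminant, rather than of its logarithm.

Rounding maps come from \citet{Kan} and \citet[Theorem~4.1]{ES}, whose results are the closest to our finite description. For a system of $q$ inequalities in $r$ integer variables, with columns of encoding length at most $\varphi$, the latter authors partition the right-hand sides into $O((q^{2r}\varphi^{r-1})^{r\bar\omega(r)})$ regions, where $\bar\omega(r)$ is a product of $r$ flatness constants. On each region, a constant number of rounding maps decides feasibility. We do not produce such a partition. Our maps, however, give optimal and efficient solutions, allow continuous variables, and have the optimal exponent $r-1$ in their number.

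Our upper bound uses the reflection argument and dyadic scales with which \citet{HL} and \citet{CHKM} counted vertices of integer hulls; see \citet{DER} for an algorithmic use and \citet{HOW} for mixed integer hulls. We combine these with rounding in a reduced basis \citep{LLL,Bab}. The exponent $r-1$ is known to be optimal for the number of vertices \citep{BHL}. That result concerns a varying objective over one polyhedron, and our lower bounds need a different argument.

For irrational data, \citet{XWY} show that compact mixed integer convex representable sets are finite unions of compact convex sets. Lemma~\ref{lem:closure} is a polyhedral counterpart that does not assume closedness. Its use of Dirichlet's theorem follows the theory of lattice-free sets \citep{BCCZ}.

\section{The Restricted Value Function}\label{sec:rvf}

\subsection{Structure for Real Data}

We begin with an example showing that one cannot reduce to finitely many bounding functions by working locally.

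\begin{example}
Let $x\in\Z_+^2$ and $y\in[0,1]$ satisfy $t\le y\le 2t$, where $t=x_1-\sqrt2x_2$, and take the objectives $y$ and $-y$. The numbers $x_1-\sqrt2x_2$ are dense in $\R$, so every $y\in[0,1]$ occurs and $z(\zeta)=-\zeta$ on $[-1,0]$. A single integer part covers only $y\in[t,2t]$. Hence infinitely many are needed in every neighborhood of $\zeta=0$.
\end{example}

The function in this example is nevertheless piecewise linear. The next lemma explains why.

\begin{lemma}\label{lem:closure}
Let $P\subseteq\R^N$ be any polyhedron, let $\Gamma_0=\Z^r\times\R^{N-r}$, and let $\pi$ be a linear map with $\pi(P)$ bounded. Then $\cl\pi(P\cap\Gamma_0)$ is a finite union of polytopes.
\end{lemma}

\begin{proof}
The relative interiors of the faces partition $P$, so it suffices to treat $\Gamma_0\cap\ri F$ for one face $F$. If this set is nonempty, we may translate by one of its points and assume that $0\in\ri F$. Put $\Gamma=\Gamma_0\cap\spn F$, $E=\spn\Gamma$, and $Q=F\cap E$. The interior of $Q$ in $E$ is $Q^\circ=E\cap\ri F$, and $\Gamma_0\cap\ri F=\Gamma\cap Q^\circ$. The recession cone $R$ of $Q$ satisfies $\pi(R)=\{0\}$.

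A closed subgroup of a Euclidean space is the direct sum of its largest linear subspace and a discrete subgroup of a complementary subspace \citep[Chapter~VII, \S1]{Bou}. Thus $\bar\Gamma=\cl(\Gamma+R-R)$ is a union of cosets of a subspace $V\supseteq R$, and only finitely many of them meet any bounded set. As $Q$ is the sum of a polytope and $R$, only finitely many meet $Q$. Consequently $\cl\pi(\bar\Gamma\cap Q^\circ)$ is the finite union of the polytopes $\pi(Q\cap(v+V))$ over the cosets that meet $Q^\circ$.

It remains to show that $\pi(\Gamma\cap Q^\circ)$ is dense in $\pi(\bar\Gamma\cap Q^\circ)$. Let $x\in\bar\Gamma\cap Q^\circ$, and let $\epsilon>0$ be so small that the ball in $E$ of radius $2\epsilon$ about $x$ lies in $Q^\circ$. Choose $g\in\Gamma$ and $d,d'\in R$ with $\|x-(g+d-d')\|<\epsilon$. Since $\Gamma$ contains a lattice spanning $E$, Dirichlet's approximation theorem gives an integer $k\ge1$ and $g'\in\Gamma$ with $\|kd-g'\|<\epsilon$. Then $g+g'$ is within $2\epsilon$ of $x+d'+(k-1)d\in x+R$. Hence $g+g'\in\Gamma\cap Q^\circ$ and $\|\pi(g+g')-\pi(x)\|\le2\epsilon\|\pi\|$.
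\end{proof}

\begin{proposition}\label{prop:line}
Let $z(\zeta)$ be finite and let $d\in\R^\ell_-$. Then $\nabla_dz(\zeta)$ exists in $[0,+\infty]$. If it is finite, then $z(\zeta+td)=z(\zeta)+t\,\nabla_dz(\zeta)$ for all sufficiently small $t\ge0$.
\end{proposition}

\begin{proof}
The function $f(t)=z(\zeta+td)$ is nondecreasing. If $\lim_{t\searrow0}f(t)>f(0)$, the derivative is $+\infty$. Otherwise, choose $\epsilon\in(0,1)$ with $f(\epsilon)<f(0)+1$, and put
\[
Z=\{(t,c^0x): 0\le t\le1,\ x\in\Sol(\zeta+td),\ f(0)\le c^0x\le f(0)+1\}.
\]
Let $g(t)=\min\{w:(t,w)\in\cl Z\}$. For $0<t<t'<\epsilon$, we have
\[
g(t)\le f(t)\le g(t').
\]
A minimizing sequence for $f(t)$ gives the first inequality. The second holds because every point of $Z$ with first coordinate above $t$ has second coordinate at least $f(t)$.

By Lemma~\ref{lem:closure}, $g$ is the lower envelope of finitely many polytopes. It is finite on $(0,\epsilon)$, and so it is affine there after we decrease $\epsilon$. Letting $t'\searrow t$ gives $f=g$ on $(0,\epsilon)$. The claim follows because $f$ is right continuous at $0$.
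\end{proof}

We next select one optimal solution for each value of the parameter.

\begin{lemma}\label{lem:lex}
If the instance is regular and $\zeta\in\Dom$, then $(Cx,\one^\top x,x)$ has a lexicographic minimizer $x(\zeta)$ over $\Sol(\zeta)$. This point is efficient, and $c^0x(\zeta)=z(\zeta)$.
\end{lemma}

\begin{proof}
Take $\hat x\in\Sol(\zeta)$. The polyhedron $\{Cx:x\ge0,\ Ax=b\}\cap\{\gamma:\gamma\le(c^0\hat x,\zeta)\}$ has recession cone $CK\cap\R_-^{\ell+1}=\{0\}$. Its intersection with $CX$ is therefore nonempty and compact, and has a lexicographic minimum $\gamma$. On the closed set $\{x\in X:Cx=\gamma\}\subseteq\R^n_+$, the function $\one^\top x$ has compact sublevel sets, so the remaining minima exist as well. A solution dominating $x(\zeta)$ would lie in $\Sol(\zeta)$ and be lexicographically smaller.
\end{proof}

\subsection{Structure for Rational Data}\label{sec:rational}

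\begin{lemma}\label{lem:meyer}
For a rational instance, $X=X_0+(K\cap\Z^n)$ for some compact $X_0\subseteq X$. The instance is regular if and only if $\F\ne\emptyset$.
\end{lemma}

\begin{proof}
Write $\{x\ge0:Ax=b\}=Q+K$, where $Q$ is a polytope, and let $d^1,\dots,d^k\in\Z^n$ generate $K$. Removing the integer parts of the multipliers of the $d^i$ gives the decomposition with $X_0=X\cap(Q+\sum_i[0,1]d^i)$. Thus $CX$ is the sum of a compact set and a subset of $\Z^{\ell+1}$, and is closed.

If there is no improving ray, Lemma~\ref{lem:lex} gives $\F\neq\emptyset$. If there is one, then by rationality there is an integral one, $d$, and every $x\in X$ is dominated by $x+d$.
\end{proof}

For the rest of this section, the instance is rational and $\F\ne\emptyset$. Let
\[
M=\begin{pmatrix}A&0\\ C^{1:\ell}&\mathrm{Id}\end{pmatrix},\qquad \Delta=\max\{|\det M_B|:B\text{ is a basis of }M\}.
\]
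For a basis $B$, let $\xi^B(\zeta)$ be the solution of $M\xi=(b,\zeta)$ supported on $B$. It is affine in $\zeta$ and need not be nonnegative. For $j\notin B$, let $g^j\in\ker M$ be the vector supported on $B\cup\{j\}$ with $g^j_j=1$. By Cramer's rule, $|\det M_B|\,g^j$ is integral, with entries at most $\Delta$ in absolute value.

We will show that, in one of a few lattice coordinate systems, $x(\zeta)_I$ lies within a distance depending only on $r$ of a basic solution. The coordinate systems come from the following standard consequence of basis reduction. For $G\in\Q^{r\times k}$ of rank $k\ge1$, put $\mu(G)=\min\{\|\lambda\|_2:\lambda\ne0,\ G\lambda\in\Z^r\}$.

\begin{lemma}\label{lem:lll}
One can compute in polynomial time a unimodular $W\in\Z^{r\times r}$ such that
\[
\|WG\lambda\|_\infty\le2^{(k-1)/2}\,\|\lambda\|_2/\mu(G)\qquad\text{for all }\lambda\in\R^k.
\]
The same $W$ has this property for every positive multiple of $G$.
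\end{lemma}

\begin{proof}
Use the Hermite normal form \citep{KB} and then basis reduction to find $W$ such that the first $k$ rows of $WG$ form an LLL-reduced basis and the others vanish. Let $v$ be the last Gram--Schmidt vector of this basis. Every row has norm at most $2^{(k-1)/2}\|v\|_2$ \citep[Proposition~1.6]{LLL}. Since $WGv/\|v\|_2^2=e_k$, we have $\mu(G)\le1/\|v\|_2$, which gives the inequality. The last assertion follows from $\mu(\tau G)=\mu(G)/\tau$.
\end{proof}

Let $\bar a=\lceil2\log_2(2\Delta)\rceil$ and $\kappa=r2^r$. A \emph{pattern} $(B,J,a)$ consists of
\begin{itemize}
\item a basis $B$ of $M$;
\item a set $J$ of nonbasic indices for which $G=(g^j_I)_{j\in J}$ has independent columns, so that $|J|\le r$;
\item a vector $a\in\{0,\dots,\bar a\}^J$, with smallest entry $0$ if $J\ne\emptyset$.
\end{itemize}
Its matrix $W$ is obtained by applying Lemma~\ref{lem:lll} to $G\diag(2^{a_j})_{j\in J}$. For $J=\emptyset$, we take $W=\mathrm{Id}$.

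\begin{proposition}\label{prop:prox}
For every $\zeta\in\Dom$, some pattern satisfies $\|W(x(\zeta)_I-\xi^B_I(\zeta))\|_\infty\le\kappa$.
\end{proposition}

\begin{proof}
Let $\xi=(x(\zeta),\zeta-C^{1:\ell}x(\zeta))\ge0$. No nonzero $d\in\ker M$ satisfies both $d_I\in\Z^r$ and $|d|\le\xi$. Otherwise $\xi\pm d$ would yield two distinct points of $\Sol(\zeta)$ with midpoint $x(\zeta)$, and one of them would be lexicographically smaller.

\emph{Choice of $B$ and $J$.} For $\epsilon>0$, take a basis maximizing $|\det M_B|\prod_{i\in B}(\xi_i+\epsilon)$. Exchanging $i\in B$ for $j\notin B$ multiplies the absolute determinant by $|g^j_i|$, so $|g^j_i|(\xi_j+\epsilon)\le\xi_i+\epsilon$. One basis $B$ occurs for arbitrarily small $\epsilon$, and it satisfies $\xi_j|g^j|\le\xi$ for all $j\notin B$. With $J=\{j\notin B:\xi_j>0\}$ and $G=(g^j_I)_{j\in J}$, we have
\[
x(\zeta)_I-\xi^B_I(\zeta)=G\xi_J.
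\]
We may assume that $k=|J|\ge1$. Put $d(\lambda)=\sum_{j\in J}\lambda_jg^j$. If $\sum_j|\lambda_j|/\xi_j\le1$, then $|d(\lambda)|\le\xi$. Hence
\begin{equation}\label{eq:empty}
G\lambda\in\Z^r\ \text{ and }\ \sum_{j\in J}|\lambda_j|/\xi_j\le1\quad\Longrightarrow\quad\lambda=0.
\end{equation}
In particular, $G$ has independent columns. Taking $\lambda=|\det M_B|e_j$ shows that $\xi_j<\Delta$ for $j\in J$.

\emph{Small coordinates.} We claim that if $G\lambda\in\Z^r$, then each nonzero $\lambda_j$ satisfies $|\lambda_j|\ge1/\Delta$. Let $I'\subseteq I$ index $k$ independent rows of $G$. These rows are nonzero, so $I'\subseteq B\cup J$, and $B'=(B\cup J)\setminus I'$ has $m+\ell$ elements. A kernel vector supported on $B'$ has the form $d(\nu)$ with $(G\nu)_{I'}=0$, and therefore vanishes. Thus $B'$ is a basis. For $d=d(\lambda)$, the vector $M_{B'}d_{B'}=-M_{I'}d_{I'}$ is integral, so $\det(M_{B'})\,d$ is integral. The claim follows because $\lambda=d_J$.

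\emph{Choice of $a$.} For $j\in J$, let $u_j$ be the largest integer power of $2$ not exceeding $\max\{\xi_j,1/(2\Delta)\}$. Then $\xi_j<2u_j$ and $1/(4\Delta)<u_j<\Delta$. Hence $u$ is a positive multiple of $(2^{a_j})_{j\in J}$ for a pattern $(B,J,a)$.

Suppose that $G\lambda\in\Z^r$ and $\sum_j|\lambda_j|/u_j\le1$. If $\xi_j<1/(2\Delta)$, then $|\lambda_j|\le1/(2\Delta)$, and the claim gives $\lambda_j=0$. For all other $j$, we have $u_j\le\xi_j$. Thus $\lambda=0$ by~\eqref{eq:empty}. It follows that $\mu(G\diag(u))\ge1/\sqrt k$. Applying Lemma~\ref{lem:lll} to $G\diag(u)$ and the vector $(\xi_j/u_j)_{j\in J}$, whose norm is at most $2\sqrt k$, gives
\[
\|WG\xi_J\|_\infty\le2k\,2^{(k-1)/2}\le\kappa.\qedhere
\]
\end{proof}

Let $\Phi^*$ consist of the rounding maps
\begin{equation}\label{eq:maps}
\phi(\zeta)=W^{-1}\lfloor W\xi_I^B(\zeta)+s\rfloor,\qquad s\in\{-\kappa,\dots,\kappa+1\}^r,
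\end{equation}
over all patterns.

\begin{theorem}\label{thm:finite}
For a rational instance with $\F\neq\emptyset$, the family $\Phi^*$ describes the RVF, and
\begin{equation}\label{eq:size}
|\Phi^*|\le2^{O(r^2)}\binom{n+\ell}{m+\ell}(n-m+1)^r\,\bigl(\log_2(2\Delta)\bigr)^{r-1}.
\end{equation}
Moreover, there is $\rho>0$ such that $x(\zeta')_I\in\Phi^*(\zeta)$ whenever $\zeta'\in\Dom$ and $\|\zeta'-\zeta\|\le\rho$.
\end{theorem}

\begin{proof}
There are at most $\binom{n+\ell}{m+\ell}$ choices of $B$, $(n-m+1)^r$ of $J$, $r(\bar a+1)^{r-1}$ of $a$, and $(2\kappa+2)^r$ of $s$. This gives~\eqref{eq:size}.

Choose $\rho$ so that $\|W(\xi^B_I(\zeta')-\xi^B_I(\zeta))\|_\infty<1$ for all patterns whenever $\|\zeta'-\zeta\|\le\rho$. Take the pattern that Proposition~\ref{prop:prox} gives for $\zeta'$. The entries of the integer vector $s=Wx(\zeta')_I-\lfloor W\xi^B_I(\zeta)\rfloor$ lie in $(-\kappa-1,\kappa+2)$, so $x(\zeta')_I\in\Phi^*(\zeta)$. The case $\zeta'=\zeta$ shows that $\Phi^*$ describes the RVF.
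\end{proof}

Thus, on the ball of radius $\rho$ about any $\zeta$, the RVF is the minimum of the bounding functions of the ordinary finite list $\Phi^*(\zeta)$.

\section{The RVF and the EF}\label{sec:rel}

We can now prove the main result. A bounded rational instance has $\F\neq\emptyset$, so all four parts apply to it, and the theorem of \citet{FRB} is a special case.

\begin{theorem}\label{thm:main}
The following statements hold for~\eqref{eq:mo} with arbitrary real data and without any boundedness assumption.
\begin{enumerate}
\item Every NDP has the form $(z(\zeta),\zeta)$ with $\zeta\in\Dom$.
\item Suppose that the infimum in~\eqref{eq:rvf} is attained throughout $\Dom$. Then, for each $\zeta\in\Dom$, the following are equivalent:
\begin{enumerate}
\item[(a)] $(z(\zeta),\zeta)\in\F$;
\item[(b)] $\nabla_dz(\zeta)>0$ for all $d\in\R^\ell_-\setminus\{0\}$;
\item[(c)] $\nabla_{-e_j}z(\zeta)>0$ for $j=1,\dots,\ell$.
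\end{enumerate}
\item If the instance is regular, then each infimum is attained by an efficient solution, and
\begin{equation}\label{eq:recover}
z(\zeta)=\min\{\gamma_0:\gamma\in\F,\ \gamma^{1:\ell}\le\zeta\}\qquad\text{for all }\zeta\in\Dom.
\end{equation}
Every description of the RVF describes the EF, and every list describing the EF describes the RVF.
\item A rational instance is regular if and only if $\F\ne\emptyset$. In that case, the finite family $\Phi^*$ describes both the RVF and the EF, and (a)--(c) are also equivalent to each of the following:
\begin{enumerate}
\item[(d)] $\nabla_dz(\zeta)\ge\|d\|_\infty/\Delta$ for all $d\in\R^\ell_-$;
\item[(e)] no $x\in X$ with $x_I\in\Phi^*(\zeta)$ satisfies $Cx\lneqq(z(\zeta),\zeta)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $\gamma\in\F$ and $\zeta=\gamma^{1:\ell}$. Then $z(\zeta)\le\gamma_0$. If the inequality were strict, the image of some point of $\Sol(\zeta)$ would dominate $\gamma$.

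\item Put $\gamma=(z(\zeta),\zeta)$. If (b) fails for $d$, Proposition~\ref{prop:line} gives $t>0$ with $z(\zeta+td)=z(\zeta)$. The image of an optimal solution at $\zeta+td$ then dominates $\gamma$. So (a) implies (b), which implies (c).

Assume (c). By attainment, some $x\in X$ satisfies $Cx\le\gamma$. Every such $x$ has $c^0x=z(\zeta)$. If also $c^jx<\zeta_j$ for some $j\geq1$, then $z(\zeta-te_j)=z(\zeta)$ for small $t>0$, contrary to (c). Hence every such $x$ has $Cx=\gamma$, which proves (a).

\item Lemma~\ref{lem:lex} gives the first assertion and~\eqref{eq:recover}. Let $\Phi$ describe the RVF, and let $\gamma\in\F$. By Part~1, an optimal solution $x$ at $\gamma^{1:\ell}$ with $x_I\in\Phi(\gamma^{1:\ell})$ satisfies $Cx\le\gamma$, and hence $Cx=\gamma$. Conversely, a list describing the EF contains the integer part of some $x\in X$ with $Cx=Cx(\zeta)$, and this $x$ is optimal at $\zeta$.

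\item The first two assertions follow from Lemma~\ref{lem:meyer}, Theorem~\ref{thm:finite}, and Part~3. Put $\gamma=(z(\zeta),\zeta)$. Clearly (a) implies (e). Since $Cx(\zeta)\le\gamma$ and $x(\zeta)_I\in\Phi^*(\zeta)$, condition (e) gives $\gamma=Cx(\zeta)\in\F$. As (d) implies (b), it remains to derive (d) from (a).

We may assume that $\alpha=\nabla_dz(\zeta)$ is finite, so that $z(\zeta+td)=z(\zeta)+\alpha t$ for small $t>0$. By Theorem~\ref{thm:finite}, the points $x(\zeta+td)$ have a common integer part $y$ along a sequence $t\searrow0$. The set $\{Cx:x\in X,\ x_I=y\}+\R_+^{\ell+1}$ is a polyhedron containing $\gamma+t(\alpha,d)$ for these $t$, so it contains $\gamma$. By (a), $\gamma=Cx$ for an efficient $x$ with $x_I=y$.

Fix one small $t$ in the sequence and let $x'=x(\zeta+td)$. The vector
\[
h=\bigl(x'-x,\,-C^{1:\ell}(x'-x)\bigr)\in\ker M
\]
vanishes on $I$, and its last $\ell$ entries are at least $-td\ge0$. Every vector in a subspace is a positive combination of support-minimal vectors of that subspace whose nonzero entries agree with it in sign \citep{Roc}. In $\ker M$, each support-minimal vector is a multiple of some $g^j$ for some basis. We may therefore write $h=\sum_i\theta_i(f^i,\sigma^i)$ in this way, with $\theta_i>0$ and with integral vectors $(f^i,\sigma^i)$ whose entries are at most $\Delta$ in absolute value.

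Agreement in sign gives $x+\theta_if^i\in X$ and $C^{1:\ell}f^i=-\sigma^i\le0$. Since $x$ is efficient, the integer $c^0f^i$ is nonnegative, and it is positive if $\sigma^i\ne0$. Hence $c^0f^i\ge\|\sigma^i\|_\infty/\Delta$, and
\[
\alpha t=\sum_i\theta_i\,c^0f^i\ge\frac1\Delta\Bigl\|\sum_i\theta_i\sigma^i\Bigr\|_\infty\ge\frac{t\|d\|_\infty}{\Delta}.\qedhere
\]
\end{enumerate}
\end{proof}

By (e), membership in the EF is decided by LPs over the same integer parts that evaluate $z(\zeta)$. The constant in (d) is sharp: if $x_1=0$, $x_2\ge0$ is continuous, and the objectives are $x_2$ and $-\Delta x_2$, then $z(\zeta)=-\zeta/\Delta$ for $\zeta\le0$. The next two examples show that the hypotheses of Parts~2 and~3 cannot be omitted.

\begin{example}
Let $X=\Z_+^2$ and $c^0=-c^1=(1,-\sqrt2)$. There is no improving ray, but $CX$ is not closed and some infima are not attained. We have $z(\zeta)=-\zeta$, so (b) holds everywhere, although $\F$ is countable. The continuous relaxation has the same RVF and a different EF.
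\end{example}

\begin{example}
Let $x\in\Z_+^3$ satisfy $0\le\sqrt2x_2-x_3\le x_1\le1$, with objectives $x_1$ and $-x_2$. Then $CX=\{(0,0)\}\cup\{(1,-k):k\in\Z_+\}$ is closed, but there is an improving ray. Here $\F=\{(0,0)\}$, while $z(\zeta)=1$ for $\zeta<0$, so~\eqref{eq:recover} fails.
\end{example}

We can also say exactly when nonconstant maps are needed for a finite description.

\begin{proposition}
A rational instance with $\F\ne\emptyset$ is described by a finite list if and only if $CK\subseteq CK_0+\R_+^{\ell+1}$, where $K_0=\{d\in K:d_I=0\}$.
\end{proposition}

\begin{proof}
Let $D=CK_0+\R_+^{\ell+1}$, a closed convex cone. The feasible points whose integer parts belong to a given finite list lie in the sum of a bounded set and $K_0$. If the list describes the RVF, it follows that $CX\subseteq Q+D$ for some bounded $Q$. For $x\in X$ and $d\in K\cap\Z^n$, we obtain $Cd=\lim_{k\to\infty}C(x+kd)/k\in D$. Such vectors $d$ generate $K$.

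Conversely, suppose that $CK\subseteq D$. Write $x\in X$ as $x^0+d$ as in Lemma~\ref{lem:meyer}, and choose $d'\in K_0$ with $Cd'\le Cd$. Then $x^0+d'\in X$ has integer part $x^0_I$, and $C(x^0+d')\le Cx$. The finitely many integer parts of $X_0$ therefore describe both objects.
\end{proof}

\section{Finite Algorithm for Construction}\label{sec:alg}

The family $\Phi^*$ can be written down without searching for NDPs. In this section, $b$ is rational as well.

\medskip
\noindent\textbf{Rounding Algorithm.}
\begin{enumerate}
\item Test whether $d\in K$, $Cd\le0$, $\one^\top Cd\le-1$ has a solution. If so, report $\F=\emptyset$ and stop.
\item Enumerate the bases of $M$ and compute $\Delta$.
\item For each pattern $(B,J,a)$, compute $W$ and output the maps~\eqref{eq:maps}.
\end{enumerate}

\subsection{Correctness of the Rounding Algorithm}

\begin{theorem}
On a rational instance, the algorithm either correctly reports that $\F=\emptyset$ or returns a description of both the RVF and the EF. Its running time is at most the right side of~\eqref{eq:size} times a polynomial in the input length. In particular, it is polynomial when $r$ and one of $m+\ell$ and $n-m$ are fixed.
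\end{theorem}

\begin{proof}
Step~1 is an LP that detects improving rays. Correctness follows from Lemma~\ref{lem:meyer} and Theorem~\ref{thm:main}. Each candidate basis, pattern, and map is processed in polynomial time by Gaussian elimination and Lemma~\ref{lem:lll}. Finally, $\log\Delta$ is polynomial in the input length by Hadamard's inequality, and $\binom{n+\ell}{m+\ell}=\binom{n+\ell}{n-m}$.
\end{proof}

For fixed $r$, a single value of $z$ can already be computed in polynomial time \citep{Len}. Here the lattice computations are done once for all $\zeta$. The maps do not depend on $c^0$, and a change in $b$ alters only their constant terms.

\subsection{Optimality of the Description}

The following bounds hold for every family of rounding maps, with arbitrary real $T$ and $t$. They hold already for bounded problems.

\begin{theorem}\label{thm:lower}
For each $r\ge1$ there is $\eta_r>0$ with the following property. For all integers $L,g\ge1$, there are bounded rational instances of the following three kinds, each with $m=1$ and $\log\Delta=\Theta_r(L)$.
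\begin{enumerate}
\item With $r$ integer variables, $n=3r+1$, and $\ell=2r$: every description of the EF, and hence of the RVF, has at least $\eta_rL^{r-1}$ maps.
\item With $r$ integer variables, one slack variable, and $\ell=2rg$: one map describes the EF, but every description of the RVF has at least $\eta_r\,\ell^rL^{r-1}$ maps.
\item With $3r$ integer variables, one slack variable, and two objectives: every description of the EF, and hence of the RVF, has at least $\eta_rL^{r-1}$ maps.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In Parts~1 and~2, the lower bound equals~\eqref{eq:size} up to a factor depending only on $r$. Part~2 also shows that the restriction to lists in the last assertion of Theorem~\ref{thm:main}(3) is necessary. Passing from the RVF to the EF never requires additional maps, while the opposite passage can cost the whole factor in~\eqref{eq:size}. Part~3 shows that, even for two objectives, the exponent must grow linearly with the number of integer variables.

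\section{Conclusions}\label{sec:concl}

The relationship between the RVF and the EF does not depend on boundedness. Its derivative criterion holds for all real data for which the infima are attained, and all of it holds for rational data whenever the EF is nonempty. In the rational case, the two objects have a finite common description, whose worst-case size we have determined in the settings of Theorem~\ref{thm:lower}(1) and~(2).

The exact exponent remains open when $\ell$ is small compared with $r$. For two objectives, our bounds place it between $\lfloor r/3\rfloor-1$ and $r-1$. The lower bounds concern rounding maps and do not apply to arbitrary data structures. Finally, the factor $2^{O(r^2)}$ and the enumeration of all bases make the algorithm mainly of theoretical interest. Generating maps only as needed, within the cutting-plane method of \citet{FRB}, may be a more practical approach.

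\appendix
\section{Proofs of the Lower Bounds}\label{app:lower}

Each instance requires a description to locate the unique lattice point in a box. The boxes have equal volume and about $L^{r-1}$ different shapes. We show that the success probabilities of one map, summed over all shapes, are bounded by a constant.

\paragraph{The lattice.} We use the standard averaging argument for lattices defined by one congruence. Choose a prime $p$ with $2\cdot3^r2^L\le p\le4\cdot3^r2^L$. A \emph{shape} is a vector $w=(2^{k_1},\dots,2^{k_r})$ with $k\in\Z_+^r$ and $\sum_ik_i=L$. Its box $B_w=\prod_i[-w_i,w_i]$ contains at most $3^r2^L$ integer points. Choose $a_2,\dots,a_r$ independently and uniformly from $\{0,\dots,p-1\}$, and define
\[
Hx=(px_1+a_2x_2+\dots+a_rx_r,\ x_2,\dots,x_r).
\]
A nonzero integer point $y\in B_w$ lies in $H\Z^r$ exactly when $y_1\equiv\sum_{i\ge2}a_iy_i\pmod p$, which has probability at most $1/p$. We can therefore fix $H$ so that the set $\W$ of shapes with $B_w\cap H\Z^r=\{0\}$ satisfies
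\begin{equation}\label{eq:shapes}
|\W|\ge\tfrac12\tbinom{L+r-1}{r-1}.
\end{equation}
Note that $\det H=p$ and that the entries of $H^{-1}$ are at most $1$ in absolute value.

\paragraph{Tests and decoders.} Fix an integer $R\ge rp$. A \emph{test} of shape $w\in\W$ is a pair $(x,s)$ with $x\in\{0,\dots,R-1\}^r$ and $s\in\R^r$, $0\le s\le w$. We write $v=Hx+s$. By the choice of $\W$,
\begin{equation}\label{eq:unique}
x\text{ is the only }x'\in\Z^r\text{ with }v-w\le Hx'\le v.
\end{equation}
A \emph{decoder} consists of a matrix $T\in\R^{h\times r}$ with $h\le3r$, vectors $t(w)\in\R^h$ for $w\in\W$, and an injection $E:\Z^r\to\Z^h$. It \emph{passes} a test if $\lfloor Tv+t(w)\rfloor=E(x)$. Let $q(w)$ be the probability that it passes a uniformly random test of shape $w$.

\begin{lemma}\label{lem:decode}
There is $\beta_r\ge1$, depending only on $r$, such that every decoder satisfies $\sum_{w\in\W}q(w)\le\beta_r$. If $T$ has a zero column, then also $q(w)\le rp/R$ for all $w\in\W$.
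\end{lemma}

\begin{proof}
The set $Q=\{y\in[-2^L,2^L]^r:\|Ty\|_\infty\le1\}$ is a convex body symmetric about the origin. Fix $w$, and let $N_w$ be the number of $x$ for which some test $(x,s_x)$ is passed. If $(x,s)$ is also passed, then $s-s_x\in Q\cap B_w$. Hence
\[
q(w)\le\frac{N_w\vol(Q\cap B_w)}{R^r2^L}.
\]
We bound $N_w$ in two ways. First, $N_w\le R^r$. Second, if $y\in Hx+s_x+Q$, then $\|E(x)-\lfloor Ty+t(w)\rfloor\|_\infty\le1$. So these $N_w$ translates of $Q$ cover no point more than $3^h$ times. They lie in $H[-R,2R]^r$, because $r2^{L+1}\le R$. Thus $N_w\vol Q\le3^hp(3R)^r$. Together, the two bounds give
\begin{equation}\label{eq:ratios}
q(w)\le4\cdot3^{5r}\min\left\{\frac{\vol(Q\cap B_w)}{\vol B_w},\ \frac{\vol(Q\cap B_w)}{\vol Q}\right\}.
\end{equation}

Let $\alpha_i=\max_{y\in Q}y_i$. The first ratio in~\eqref{eq:ratios} is at most $\alpha_i/w_i$. For the second, let $S_i$ be the largest $(r-1)$-dimensional volume of a section of $Q$ orthogonal to $e_i$. Then $\vol(Q\cap B_w)\le2w_iS_i$. By symmetry, $Q$ contains a pyramid of height at least $\alpha_i$ over that section, so $\vol Q\ge S_i\alpha_i/r$. The second ratio is therefore at most $2rw_i/\alpha_i$. Since this holds for every $i$,
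\[
q(w)\le8r\,3^{5r}\min_i2^{-|k_i-\log_2\alpha_i|}\le8r\,3^{5r}\prod_{i=1}^r2^{-|k_i-\log_2\alpha_i|/r}.
\]
The $\alpha_i$ do not depend on $w$. Summing over $k\in\Z^r$ proves the first claim with $\beta_r=8r\,3^{5r}(2/(1-2^{-1/r}))^r$.

If $Te_i=0$, then $d=pH^{-1}e_i$ is a nonzero integer vector with $\|d\|_\infty\le p$ and $THd=0$. For fixed $s$, injectivity of $E$ implies that at most one $x$ in each class modulo $\Z d$ gives a passed test. Each class meeting $\{0,\dots,R-1\}^r$ contains a point $x$ of this cube with $x+d$ outside it. There are at most $rpR^{r-1}$ such points, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each instance below, the objectives sum to zero, so every feasible solution is efficient.

\emph{Part 1.} Let $R=rp$. The variables are $x\in\Z_+^r$, $s,s'\in\R_+^r$, and $\sigma\in\R_+$, subject to
\[
\one^\top(x+s+s')+\sigma=2rR.
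\]
Objective $0$ is $-\one^\top(s+s')$, and the other $2r$ objectives are $(Hx+s,\ s'-Hx)$. A test gives a feasible solution with $s'=w-s$, and thus an NDP with $\zeta=(v,w-v)$. By~\eqref{eq:unique}, every preimage of this NDP has integer part $x$.

A map $U\lfloor(T_1,T_2)\zeta+t\rfloor$ returns $x$ exactly when the decoder $(T_1-T_2,\ T_2w+t,\ U^{-1})$ passes the test. If $\Phi$ describes the EF, then $\sum_{\phi\in\Phi}q_\phi(w)\ge1$ for every $w\in\W$. Summing over $w$ gives $|\Phi|\ge|\W|/\beta_r$.

\emph{Part 2.} Let $R=2rp\,g^r|\W|$. The variables are $x\in\Z_+^r$ and $\sigma\in\R_+$, with $\one^\top x+\sigma=rR$. Let $c^0=0$, and let the other objectives be $g$ copies of the pair $((Hx)_i,-(Hx)_i)$ for each $i$. The vector $Hx$ can be read from an NDP, so multiplication by $H^{-1}$ gives one map that describes the EF.

Let $\Phi$ describe the RVF. We may assume that $|\Phi|\le g^r|\W|$. For $\tau\in\{1,\dots,g\}^r$, call copy $\tau_i$ of pair $i$ \emph{active}. Given a test, assign $(v_i,w_i-v_i)$ to the corresponding two coordinates of $\zeta$. Assign a fixed vector $\theta\nu$ to the inactive coordinates. Here $\nu>0$ is chosen outside the kernel of the inactive column block of $T$ for each map in which that block is nonzero.

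For large $\theta$, the inactive constraints are redundant, so $x$ is the only feasible integer part by~\eqref{eq:unique}. Since the tests form a bounded set, every map with a nonzero inactive block then fails to return $x$ on all tests. Each remaining map defines a decoder as in Part~1. Let $\Phi_\tau$ consist of those whose decoder has no zero column. By Lemma~\ref{lem:decode}, the others together pass with probability at most $|\Phi|rp/R\le1/2$ for each shape. Hence $|\Phi_\tau|\ge|\W|/(2\beta_r)$.

A map in $\Phi_\tau$ has a nonzero column in each active pair and none elsewhere, so it determines $\tau$. The families $\Phi_\tau$ are thus disjoint, and $|\Phi|\ge g^r|\W|/(2\beta_r)$, where $g=\ell/(2r)$.

\emph{Part 3.} Let $N=2r|\W|$. In the instance of Part~1, substitute $s=y/N$ and $s'=y'/N$ with $y,y'\in\Z_+^r$, and clear denominators. Objectives $1,\dots,2r$ become integer-valued functions $f_1,\dots,f_{2r}$. On the feasible region, their absolute values are bounded by an integer $Z$ with $\log Z=O_r(L)$. Replace all objectives by
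\[
c^1=\sum_{j=1}^{2r}(2Z+1)^{j-1}f_j\qquad\text{and}\qquad c^0=-c^1.
\]
The value of $c^1$ determines every $f_j$. A test with $Ns\in\Z^r$ therefore gives an NDP whose parameter $\zeta$ is linear in $(v,w)$ and whose unique integer part is
\[
(x,Ns,N(w-s))=(x,-NHx,NHx)+(0,Nv,N(w-v)).
\]
Both summands are integral. A map $U\lfloor T\zeta+t\rfloor$ thus returns this vector exactly when
\[
\bigl\lfloor T\zeta+t-U^{-1}(0,Nv,N(w-v))\bigr\rfloor=U^{-1}(x,-NHx,NHx).
\]
This is the passing condition of a decoder with $h=3r$.

For fixed $x$ and $w$, the real vectors $s$ on which a decoder passes form a convex set. Replace the uniform distribution of $s_i$ by the uniform distribution on $\{0,1/N,\dots,w_i-1/N\}$, one coordinate at a time. Each replacement changes the passing probability by at most $1/N$, because lines meet a convex set in intervals. If $\Phi$ describes the EF, it follows that $1\le\sum_\phi q_\phi(w)+|\Phi|r/N$ for every $w\in\W$. So either $|\Phi|>|\W|$ or, by Lemma~\ref{lem:decode}, $|\Phi|\ge|\W|/(2\beta_r)$.

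\emph{Size of $\Delta$.} In all three instances, each basis determinant of $M$ is, up to sign, a minor of a matrix with at most $3r+1$ columns and entries of absolute value $2^{O_r(L)}$. Hence $\log\Delta=O_r(L)$. The coefficient of $x_1$ in $c^1$ is a nonzero multiple of $p$. Up to sign, it equals the determinant of the basis formed by $x_1$, $\sigma$, and the slacks of objectives $2,\dots,\ell$, after $\sigma$ is scaled to have coefficient $1$. So $\Delta\ge p\ge2^L$. The three bounds now follow from~\eqref{eq:shapes}.
\end{proof}

\end{document}
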